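# Efficient Multi-Task Imitation Learning for Arbitrary Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of imitating linear experts that share a $k$-dimensional representation of an $n_x$-dimensional state. For every fixed $k$, we give a polynomial-time algorithm that needs no stability, mixing, excitation, covariance coverage or task diversity. Each task may have its own unknown nonlinear dynamics. With $H$ tasks and $2N$ demonstrations of length $T$ per task, the squared total variation distance between learned and expert closed-loop trajectories is on average
$$\tilde O\Big(\frac{k n_u}{N}+n_uT\sqrt{n_x^k/H}\Big),$$
where $n_u$ is the input dimension. Polynomially many source tasks therefore yield the target rate of a learner that knows the representation, up to logarithms. This remains true with only $k+1$ state–input pairs per source task. The algorithm chooses its representation after seeing unlabeled target states, and we show that this cannot be avoided. Assuming local pseudorandom generators with polynomial stretch, no efficient pre-training procedure can output a useful linear representation of dimension $n_x^{c}$, for some $c>0$, even when $k=2$ and the system is linear and stable.

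**Keywords:** Imitation learning, multi-task learning, representation learning, computational complexity

## 1 Introduction

Expert demonstrations are costly, and multi-task imitation learning (IL) aims to spread that cost over related tasks. The standard method pre-trains a representation on source tasks, freezes it, and fits a small linear head on the target task. Zhang et al. (2023) analyzed this method for linear systems. They showed that the target data need only pay for the $kn_u$ parameters of the head, instead of the $n_xn_u$ parameters of a full controller.

Their guarantee has two kinds of prerequisites. Statistically, the closed loops must be stable, and each source task must excite every direction that the target excites. Computationally, a nonconvex empirical risk minimization (ERM) problem must be solved exactly. Efficient replacements for ERM have since been analyzed, but they use regularity of the state distributions to make the optimization tractable.

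Such regularity is hard to justify in control. Each expert determines which states it visits, and a good regulator suppresses the very signals that it feeds back. The state distribution may be singular, and it may depend strongly on the controller being learned. We ask whether a shared representation can be exploited efficiently when nothing is assumed about this dependence.

**Theorem 1.1 (main result, informal).** *Fix the representation dimension $k$.*

*(a) For arbitrary dynamics, a polynomial-time algorithm achieves, up to logarithmic factors,*
$$\text{closed-loop error}\ \lesssim\ \frac{k\times\text{input dimension}}{\#\text{ target demonstrations}}+\text{input dimension}\times\text{horizon}\times\sqrt{\frac{(\text{state dimension})^{k}}{\#\text{ source tasks}}}.$$

*(b) Under a standard cryptographic assumption, no polynomial-time algorithm achieves this with a frozen linear representation. This holds even if $k=2$ and the learned representation may have dimension $(\text{state dimension})^c$.*

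The first term is the cost of fitting the head when the representation is known. The second can be made negligible by adding source tasks alone. Part (b) shows that freezing the representation is a real computational obstacle. We avoid it by pre-training a quadratic form on $k$-dimensional volumes. A representation is extracted from this form once $k$ suitable target states have been seen.

Our contributions are as follows.

- We give a distribution-free multi-task algorithm that runs in polynomial time for each fixed $k$ (§3.1).
- We bound its excess risk on every sequence of tasks, and show that $k+1$ samples per source task suffice for transfer (§3.2).
- We convert these bounds into closed-loop guarantees for nonlinear systems (§3.3).
- We prove that frozen linear representations are hard to learn, even with polynomial overparameterization (§4).

### 1.1 Related Work

**Sample complexity of multi-task learning:** Du et al. (2021) and Tripuraneni et al. (2021) proved fast rates for shared linear representations. Arora et al. (2020) and Zhang et al. (2023) treat IL, and Zhang et al. (2024b) allow nonlinear representations and mixing data. These fast rates assume coverage or diversity. Aliakbarpour et al. (2024) give distribution-free guarantees for classification with $k+2$ samples per task, by optimizing over all representations. Our Corollary 3.4 is an efficient counterpart for regression and control.

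**Efficient algorithms:** Spectral and alternating methods have been analyzed mainly for isotropic or common covariate distributions (Tripuraneni et al., 2021; Collins et al., 2021; Thekumparampil et al., 2021). See Ding et al. (2026) and Cai et al. (2026) for recent work on sharp rates. The closest efficient result is that of Zhang et al. (2024a), which allows task-dependent covariances. It requires order $n_x$ samples per task, nonsingular covariances, mixing, diversity and an accurate initialization.

Convex relaxations need fewer assumptions (Maurer and Pontil, 2013; Bullins et al., 2019; Even and Massoulié, 2025). Their distribution-free bounds decay as $N^{-1/2}$ and grow polynomially with the norms of the covariates and parameters. Duong et al. (2026) remove diversity in linear bandits, where the learner chooses the covariates. To our knowledge, no earlier polynomial-time method attains the noise-level target rate for arbitrary task-dependent covariates, even for $k=2$ and independent samples.

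**Computational hardness:** Exact ERM is NP-hard because it contains low-rank matrix completion, as Thekumparampil et al. (2021) observe. Hardt et al. (2014) and Chawin and Haviv (2025) prove hardness of completion when the rank may grow to a larger constant. For multi-task regression we obtain a gap that is polynomial in the dimension. As in Pitt and Valiant (1988), the hardness disappears when the form of the output changes.

**Origins of the techniques:** Representations that depend on the task appear in conditional meta-learning (Denevi et al., 2022). Tsakiris (2023) uses Plücker coordinates to study identifiability in matrix completion. Our swap rule adapts the barycentric spanners of Awerbuch and Kleinberg (2008). Our determinant potential is in the spirit of Cesa-Bianchi et al. (2005) and Dunagan and Vempala (2008), and our noise correction is that of adjusted least squares (Kukush et al., 2004). Following Foster et al. (2024), we compare closed loops through their trajectory laws. The hardness proof combines the method of Daniely and Vardi (2021) with a quantitative analogue of a lemma of Amitsur (1965).

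## 2 Problem Formulation

### 2.1 Multi-Task Imitation Learning

A task consists of a plant and an expert controller. A demonstration is a trajectory $(x[t],u[t])_{t=0}^{T-1}$ of the plant under that expert. Given the tasks, all demonstrations are independent. We consider two protocols.

In the *sequential protocol*, an arbitrary fixed sequence of $H$ tasks arrives, each with $2N$ demonstrations. The learner outputs a controller $\hat K^{(h)}$ for task $h$ using data from tasks $1,\dots,h$. We measure the average error over the sequence.

In the *transfer protocol*, $H$ source tasks and one target task are drawn independently from an arbitrary unknown distribution. The learner pre-trains on the source tasks, receives $2N$ target demonstrations, and outputs a target controller $\hat K$.

### 2.2 System and Data Assumptions

The plant of task $h$ draws $x[t]\in\mathbb R^{n_x}$ from an arbitrary unknown conditional distribution, given all earlier states and inputs. It may be nonlinear, time-varying, unstable or non-Markovian. In particular, $x[t]$ may be any vector of features of the history. The expert applies
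$$u[t]=K^{(h)}x[t]+z[t],\qquad z[t]\sim\mathcal N(0,\sigma_z^2I_{n_u}),$$
where the actuator noise $z[t]$ is independent of $x[t]$ and of the past. Actuator noise with the same law is present when a learned controller is deployed. We assume that $\sigma_z>0$ is known, and choose units so that $\sigma_z=1$.

**Assumption 2.1 (shared representation).** There is $\Phi_\star\in\mathbb R^{k\times n_x}$, with $k<n_x$, such that $K^{(h)}=F^{(h)}\Phi_\star$ for all $h$.

We may take $\Phi_\star$ to have orthonormal rows. The learner is given $k$ and two numbers $M,R\ge1$. For every task,
$$\|K^{(h)}\|_F\le M,\qquad \mathbb P\big(\max_t\|x[t]\|>R\big)\le p_R\quad\text{under the expert}.$$
These magnitudes enter our bounds only through
$$L:=\log(e\,n_xn_uHNTMR).$$
If $\mathbb E\max_t\|x[t]\|\le\Gamma$, then the choice $R=1+N\Gamma$ gives $p_R\le1/N$.

### 2.3 Notation

We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$. Running time counts arithmetic operations and random draws.

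Let $D=\binom{n_x}{k}$. For $S=[s_1\ \cdots\ s_k]\in\mathbb R^{n_x\times k}$, let $[S]\in\mathbb R^D$ be the vector of its $k\times k$ minors, also called its Plücker vector. This vector is linear in each $s_i$ and satisfies
$$\langle[S],[S']\rangle=\det(S^\top S'),\qquad \|[S]\|\le\prod_i\|s_i\|.$$
The matrix $S^{i\to x}$ is $S$ with column $i$ replaced by $x$. We write $\omega=[\Phi_\star^\top]$, which is a unit vector.

## 3 Sample and Time Complexity of Multi-Task Imitation Learning

### 3.1 Algorithm: Choosing the Representation from Target States

The pre-trained object is a positive definite matrix $V\in\mathbb R^{D\times D}$. Given $V$, define
$$\operatorname{vol}(S)=[S]^\top V^{-1}[S].$$
We call the columns of $S$ *anchors*.

**Definition 3.1 (anchored representation).** For $\operatorname{vol}(S)>0$, define $\Phi_S\in\mathbb R^{k\times n_x}$ by
$$(\Phi_Sx)_i=\frac{[S]^\top V^{-1}[S^{i\to x}]}{\operatorname{vol}(S)}.$$
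A state $x$ is *regular* for $S$ if $\|x\|\le R$ and $\operatorname{vol}(S^{i\to x})\le2\operatorname{vol}(S)$ for all $i$.

By Cauchy–Schwarz, a regular state satisfies $\|\Phi_Sx\|_\infty\le\sqrt2$. If $V^{-1}$ were replaced by $\omega\omega^\top$, Cramer's rule would give $\Phi_S=(\Phi_\star S)^{-1}\Phi_\star$. The algorithm need not come close to this rank-one matrix, so the row space of $\Phi_S$ generally varies with $S$.

Set $V_1=I$, $\lambda=1/(M\sqrt H)$ and $\eta=\frac1{6k}\min\{1,\sqrt{kDL/H}\}$. On task $h$, perform the following steps with $V=V_h$.

**Step 1 (select anchors).** Start from $S_0=\lambda[e_{j_1}\ \cdots\ e_{j_k}]$, where $\{j_1,\dots,j_k\}$ indexes a largest diagonal entry of $V^{-1}$. Give these anchors independent artificial labels $y_i\sim\mathcal N(0,I_{n_u})$.

Draw $J$ uniformly from $\{1,\dots,N\}$. Scan each of the demonstrations $1,\dots,J-1$ in time order. At its first state $x[t]$ that has norm at most $R$ but is not regular, take the first $i$ with $\operatorname{vol}(S^{i\to x[t]})>2\operatorname{vol}(S)$. Set $(s_i,y_i)\leftarrow(x[t],u[t])$ and *discard the rest of that demonstration*.

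**Step 2 (update).** Let $(x,u)$ be the pair at a uniformly random time in demonstration $J$. If $x$ is not regular, set $V_{h+1}=V_h$. Otherwise form
$$\Psi=\frac{\big[\,[S]\ \ {-[S^{1\to x}]}\ \cdots\ {-[S^{k\to x}]}\,\big]}{\sqrt{\operatorname{vol}(S)}},\qquad Y=[u\ \ y_1\ \cdots\ y_k]^\top,$$
and set
$$V_{h+1}=V_h+\eta\,\Psi\Big(\tfrac1{n_u}YY^\top-I_{k+1}\Big)\Psi^\top.\tag{1}$$

**Step 3 (fit the head).** Let $F_0=[y_1\ \cdots\ y_k]$, and write $\phi=\Phi_Sx$. Summing over the pairs $(x,u)$ with regular $x$ in demonstrations $N+1,\dots,2N$, compute
$$\hat F=F_0+\Big(\sum\operatorname{clip}(u-F_0\phi)\,\phi^\top\Big)\Big(I+\sum\phi\phi^\top\Big)^{-1}.$$
Here $\operatorname{clip}$ truncates each coordinate at $\pm9k\sqrt L$. Output $\hat K^{(h)}=\hat F\Phi_S$.

We show in Appendix B that $V_h$ stays positive definite. The work per task is polynomial in $D,n_u,N,T$. The output is a static linear controller, and its representation $\Phi_S$ depends on the current task only through unlabeled states.

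### 3.2 Excess Risk Bound: Generalization Along Expert Trajectories

A rarely visited state can make the mean squared error of any learner huge. We therefore truncate the total error along a trajectory. For a task with expert $K$, define
$$\mathcal R(\hat K)=\mathbb E\min\Big\{1,\ \sum_{t=0}^{T-1}\|(\hat K-K)x[t]\|^2\Big\},$$
where the expectation is over a fresh expert trajectory of that task.

**Theorem 3.2 (excess risk bound).** *For every sequence of tasks satisfying the conditions of §2.2,*
$$\frac1H\sum_{h=1}^H\mathbb E\,\mathcal R(\hat K^{(h)})\ \lesssim\ \varepsilon_\star:=\frac{kn_uL}{N}+n_uT\sqrt{\frac{n_x^kL^3}{H}}+p_R.$$

The proof, in Appendices A–C, rests on an exact identity. Any $k+1$ noiseless pairs from one task give linear equations satisfied by $\omega$, whatever the head $F^{(h)}$ may be. Hence (1) has essentially no drift in the direction $\omega$, which limits the growth of $V_h$. On the other hand, $\log\det V_h$ grows in expectation whenever $\Phi_S$ is noticeably inaccurate. This can happen on only a few tasks.

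Feedback threatens this identity, because later states carry information about earlier actuator noise. Discarding the rest of a demonstration after a swap keeps the anchor labels exactly unbiased.

**Corollary 3.3 (transfer).** *In the transfer protocol, run Steps 1 and 2 on the source tasks. Draw $h$ uniformly from $\{1,\dots,H\}$, and run Steps 1 and 3 on the target with $V=V_h$. Then $\mathbb E\,\mathcal R(\hat K)\lesssim\varepsilon_\star$.*

Indeed, $V_h$ and the target have the same joint law as $V_h$ and task $h$. Once $H\ge n_x^kN^2T^2L$ and $p_R\le1/N$, the risk is $O(kn_uL/N)$. Up to the factor $L$, this is the classical minimax rate for regression on a known $k$-dimensional representation.

With more source tasks, each one needs very little data.

**Corollary 3.4 ($k+1$ samples per source task).** *Suppose that each source task supplies only $k+1$ state–input pairs, taken at independent uniform times from independent demonstrations. A variant of the algorithm, with the same polynomial cost per task, achieves*
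$$\mathbb E\,\mathcal R(\hat K)\lesssim\frac{kn_uL}{N}+(2NT)^k\,n_uT\sqrt{\frac{n_x^kL^3}{H}}+p_R .$$

### 3.3 Closed-Loop Guarantees: Distribution Shift without Stability

Let $\mathcal P_K$ be the law of the state–input trajectory when controller $K$ is run on the plant of a given task.

**Theorem 3.5 (imitation gap bound).** *For every plant and all $K,\hat K$, we have $\mathrm{TV}(\mathcal P_K,\mathcal P_{\hat K})^2\le4\mathcal R(\hat K)$. Consequently, Theorem 3.2 and both corollaries hold with $\mathrm{TV}^2$ in place of $\mathcal R$.*

The proof is in Appendix D. In the setting of Corollary 3.3, the learned and expert closed loops can thus be coupled so that their entire trajectories coincide with probability $1-O(\sqrt{\varepsilon_\star})$. The expected gap in any trajectory cost with values in $[0,1]$ is also $O(\sqrt{\varepsilon_\star})$.

**Remark 3.6 (linear systems).** For a linear plant with Gaussian noise and initial state, the truncation is harmless. By Fact A.3, $\mathcal R(\hat K)\le1/6$ implies
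$$\frac1{2T}\,\mathbb E\sum_t\|(\hat K-K)x[t]\|^2\le\frac{\mathcal R(\hat K)}{T}.$$
The left side is the excess risk of Zhang et al. (2023). We recover their target term $kn_u/(NT)$ up to $L$, with constant probability.

**Remark 3.7 (the price of generality).** When the assumptions of Zhang et al. (2023) hold, ERM uses far fewer source tasks than our algorithm. It can also learn from one long trajectory per task, whereas we need independent demonstrations. Our running time and task count are polynomial for fixed $k$, but not jointly in $n_x$ and $k$.

## 4 Hardness of Learning a Frozen Representation

We now show that the dependence of $\Phi_S$ on the target cannot be removed. We use an assumption that goes back to the candidate construction of Goldreich (2000). It is standard in cryptography (Jain et al., 2021) and in learning theory (Daniely and Vardi, 2021).

**Assumption 4.1 (local pseudorandom generator).** There are constants $\ell\ge2$ and $\gamma\in(0,1]$, and polynomial-time constructible maps $G:\{\pm1\}^n\to\{\pm1\}^{m}$ with $m=\lceil n^{1+\gamma}\rceil$, such that:

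- each output of $G$ depends on at most $\ell$ inputs;
- for uniform $s$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $G(s)$ from a uniform string.

**Theorem 4.2 (hardness of freezing).** *Under Assumption 4.1, there are a constant $c>0$ and a random family of task distributions, with $n_x\to\infty$, such that the following hold.*

*(i) We have $k=2$ and $n_u=1$. The plants are $x[t+1]=w[t]$, where $x[0]$ and the $w[t]$ are i.i.d. $\mathcal N(0,\Sigma^{(h)})$ and $\Sigma^{(h)}\succ0$. The norms of $\Sigma^{(h)}$ and $K^{(h)}$ are polynomial in $n_x$.*

*(ii) Let a polynomial-time algorithm use any polynomial number of source tasks and demonstrations, and output a matrix $\hat\Phi$ with at most $n_x^c$ rows. Then with probability $1-o(1)$, a fresh target task with expert $K$ satisfies*
$$\min_F\ \mathbb E\,\big|(F\hat\Phi-K)x\big|^2>n_x .$$

The proof is in Appendix E. The minimum ranges over all heads, so no amount of target data repairs $\hat\Phi$. On the same instances, Corollary 3.3 reaches any constant accuracy in polynomial time, using $O(\log(n_xT))$ demonstrations per task and a two-dimensional $\Phi_S$.

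**Remark 4.3.** These are stable linear systems of the form studied by Zhang et al. (2023), but their covariances are nearly singular in task-dependent directions. The obstruction is computational. With unlimited time, an accurate frozen representation with two rows can be found from polynomially many samples (Appendix E).

## 5 Conclusion and Future Work

For each fixed representation dimension, the target-task benefit of multi-task IL can be obtained in polynomial time, for arbitrary dynamics and with $k+1$ samples per source task. Under a standard assumption, it cannot be obtained efficiently by freezing a linear representation.

The main remaining question is whether $n_x^k$ can be replaced by a polynomial in $n_x$ and $k$, perhaps at the cost of more target data. It would also be useful to handle unknown task-dependent noise levels, and to extend Theorem 4.2 to frozen nonlinear features.

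## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.
- S. A. Amitsur. Generalized polynomial identities and pivotal monomials. Trans. AMS, 1965.
- S. Arora, S. Du, S. Kakade, Y. Luo, N. Saunshi. Provable representation learning for imitation learning via bi-level optimization. ICML, 2020.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- B. Bullins, E. Hazan, A. Kalai, R. Livni. Generalize across tasks: Efficient algorithms for linear representation learning. ALT, 2019.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.
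- D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. MFCS, 2025.
- L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
- G. Denevi, M. Pontil, C. Ciliberto. Conditional meta-learning of linear representations. NeurIPS, 2022.
- S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Programming, 2008.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
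- M. Even, L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT, 2014.
- A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.
- A. Kukush, I. Markovsky, S. Van Huffel. Consistent estimation in an implicit quadratic measurement error model. Comput. Stat. Data Anal., 2004.
- A. Maurer, M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. COLT, 2013.
- L. Pitt, L. Valiant. Computational limitations on learning from examples. JACM, 1988.
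- K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.
- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
- M. Tsakiris. Low-rank matrix completion theory via Plücker coordinates. IEEE TPAMI, 2023.
- T. Zhang, K. Kang, B. Lee, C. Tomlin, S. Levine, S. Tu, N. Matni. Multi-task imitation learning for linear dynamical systems. L4DC, 2023. arXiv:2212.00186.
- T. Zhang, L. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. ICLR, 2024a.
- T. Zhang, B. Lee, I. Ziemann, G. Pappas, N. Matni. Guarantees for nonlinear representation learning: Non-identical covariates, dependent data, fewer samples. ICML, 2024b.

---

**Additional notation.** We drop the task index when it is clear. The approximation error of $\Phi_S$, used with the head $KS$, is
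$$e_S(x)=Kx-KS\,\Phi_Sx .$$
We call $S$ *admissible* if its columns have norm at most $R$ and $\operatorname{vol}(S)\ge\operatorname{vol}(S_0)$. Step 1 always produces an admissible $S$. In Step 2 we write
$$\bar\Psi=V^{-1/2}\Psi,\qquad Y_0=[Kx\ \ Ks_1\ \cdots\ Ks_k]^\top .$$
If $x$ is regular, then $\|\bar\Psi\|_F^2\le1+2k\le3k$.

## A Anchor Guarantees

**Lemma A.1 (Cramer identities).** *We have $\omega^\top\Psi Y_0=0$ and $\|e_S(x)\|\le\|\bar\Psi Y_0\|_F$.*

*Proof.* The adjugate identity, which also holds for singular matrices, gives
$$\det(\Phi_\star S)\,\Phi_\star x=\sum_i\det(\Phi_\star S^{i\to x})\,\Phi_\star s_i .$$
Multiply by the task's head, and use $\det(\Phi_\star S')=\langle\omega,[S']\rangle$. This proves the first claim.

The first column $\bar\psi$ of $\bar\Psi$ is a unit vector, and Definition 3.1 gives $\bar\psi^\top\bar\Psi=[1,\ -(\Phi_Sx)^\top]$. Hence $\bar\psi^\top\bar\Psi Y_0=e_S(x)^\top$, which proves the second claim. ∎

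**Lemma A.2 (anchor selection).** *Fix any $V\succ0$.*

*(a) Every admissible $S$ satisfies $\lambda^{2k}\operatorname{tr}(V^{-1})/D\le\operatorname{vol}(S)\le R^{2k}\operatorname{tr}(V^{-1})$.*

*(b) After Step 1, a fresh demonstration contains a state that is not regular with probability at most $p_R+O(kL/N)$. The probability includes the randomness of Step 1.*

*(c) Let $\mathcal G$ be generated by the earlier rounds, by $J$, by the states read in Step 1, and by the state $x$ of Step 2. Given $\mathcal G$,*
$$Y=\bar Y+Z,\qquad \|\bar Y-Y_0\|_F^2\le1/H,\tag{2}$$
*where $Z$ has i.i.d. standard Gaussian entries, and $\bar Y$ is $Y_0$ with the rows of the remaining initial anchors set to zero.*

*Proof.* (a) The lower bound follows from the choice of $S_0$. The upper bound follows from $\|[S]\|\le R^k$.

(b) Imagine continuing Step 1 through all $N$ demonstrations. Each swap more than doubles the volume. By (a), there are at most $\log_2(D(R/\lambda)^{2k})\lesssim kL$ swaps. The independent uniform index $J$ therefore marks a demonstration that causes a swap with probability $O(kL/N)$.

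If demonstration $J$ causes no swap and stays in the ball of radius $R$, then all its states are regular. Given $J$ and the preceding demonstrations, it is a fresh demonstration.

(c) Consider one scanned demonstration. The event that it causes a swap at time $t$ is determined by the states read so far, ending with $x[t]$. The noise $z[t]$ is independent of these states and of all previously stored label noises. Summing over $t$ shows that the newly stored noise is standard Gaussian, conditionally on all of them.

The only states that can depend on this noise are later states of the same demonstration, and these are never read. No decision in Step 1 uses a label. By induction over demonstrations, the stored noises are independent standard Gaussians given all states read.

The pair $(x,u)$ comes from another independent demonstration, and $u-Kx$ is independent of $x$. Finally, the initial anchors contribute at most $\lambda^2\|K\|_F^2\le1/H$ to $\|\bar Y-Y_0\|_F^2$. ∎

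**Fact A.3.** *Let $\xi$ be a finite sum of squares of Gaussian variables, not necessarily centered, and let $\mu=\mathbb E\xi$. Then both $\mathbb E\log(1+\xi)$ and $\mathbb E\min\{1,\xi\}$ are at least $\mu/(1+3\mu)$.*

*Proof.* Every Gaussian variable $g$ satisfies $\mathbb Eg^4\le3(\mathbb Eg^2)^2$. Minkowski's inequality then gives $\mathbb E\xi^2\le3\mu^2$. By Cauchy–Schwarz,
$$\mu^2\le\mathbb E\Big[\frac{\xi}{1+\xi}\Big](\mu+3\mu^2).$$
Both functions in the statement dominate $\xi/(1+\xi)$. ∎

## B Bounding the Representation Error

We state the next result for a general sampling rule, so that it also applies to Corollary 3.4.

**Proposition B.1 (representation error).** *Suppose that in each round, $(S,x,Y)$ satisfies (2), conditionally on a $\sigma$-field $\mathcal G$ containing $S$, $x$ and the earlier rounds. Let $\chi_h$ indicate that $S$ is admissible and $x$ is regular. Suppose that update (1) is made exactly when $\chi_h=1$. Then every $V_h$ is positive definite, and*
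$$\frac1H\sum_{h=1}^H\mathbb E\big[\chi_h\min\{n_u,\|e_S(x)\|^2\}\big]\lesssim kn_u\sqrt{\frac{kDL}{H}} .$$

*Proof.* In a round with $\chi_h=1$, put
$$P=\frac{\eta}{n_u}\bar\Psi YY^\top\bar\Psi^\top,\qquad Q=\eta\bar\Psi\bar\Psi^\top,\qquad q=\operatorname{tr}Q\le3k\eta\le\tfrac12 .$$
Then $V_h^{-1/2}V_{h+1}V_h^{-1/2}=I-Q+P\succeq I/2$, which proves positive definiteness. The claimed bound is trivial if $H<kDL$, so assume $H\ge kDL$. By (2),
$$\mathbb E[V_{h+1}\mid\mathcal G]=V_h+\chi_h\frac\eta{n_u}\Psi\bar Y\bar Y^\top\Psi^\top.\tag{3}$$

*The true direction stays bounded.* When $\chi_h=1$, Lemma A.1 gives
$$\|\omega^\top\Psi\bar Y\|^2=\|(V_h^{1/2}\omega)^\top\bar\Psi(\bar Y-Y_0)\|^2\le\frac{3k}{H}\,\omega^\top V_h\omega .$$
By (3), $\mathbb E[\omega^\top V_h\omega]$ grows by a factor of at most $1+1/(2H)$ per round. It is therefore at most $2$ throughout.

*Upper bound on the determinant.* We have $\operatorname{tr}(V_h^{-1})\ge\omega^\top V_h^{-1}\omega\ge1/(\omega^\top V_h\omega)$. When $\chi_h=1$, Lemma A.2(a) then gives
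$$\|\Psi\|_F^2\le(k+1)(R/\lambda)^{2k}D\,\omega^\top V_h\omega .$$
Also $\|\bar Y\|_F^2\le(k+1)M^2R^2$. Taking traces in (3) and summing over rounds,
$$\frac{\mathbb E\operatorname{tr}V_{H+1}}{D}\le1+2H(k+1)^2M^2R^2(R/\lambda)^{2k}=e^{O(kL)}.$$
The AM–GM and Jensen inequalities yield
$$\mathbb E\log\det V_{H+1}\lesssim kDL.\tag{4}$$

*Lower bound on the determinant.* Define $b_h=\chi_h\eta\|\bar\Psi\bar Y\|_F^2/n_u$. When $\chi_h=1$,
$$\det(I-Q+P)=\det(I-Q)\,\det\big(I+(I-Q)^{-1/2}P(I-Q)^{-1/2}\big)\ge(1-q)(1+\operatorname{tr}P).$$
Given $\mathcal G$, the variable $\operatorname{tr}P$ is a sum of squares of Gaussians, with mean $q+b_h$. Fact A.3 gives
$$\mathbb E[\log(1+\operatorname{tr}P)\mid\mathcal G]\ge\frac q{1+3q}+\frac{b_h}{(1+3q)(1+3q+3b_h)}\ge q-3q^2+\frac{\min\{1,b_h\}}{14}.$$
Now use $\log(1-q)\ge-q-q^2$ and $4q^2\le36k^2\eta^2=kDL/H$. We obtain
$$\mathbb E[\log\det V_{h+1}-\log\det V_h\mid\mathcal G]\ge\frac{\min\{1,b_h\}}{14}-\frac{kDL}{H}.$$
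This inequality also holds when $\chi_h=0$. Summing and comparing with (4),
$$\sum_{h=1}^H\mathbb E\min\{1,b_h\}\lesssim kDL.\tag{5}$$

*Conclusion.* When $\chi_h=1$, Lemma A.1 and (2) give $\|e_S(x)\|^2\le2n_ub_h/\eta+6k/H$. Since $\eta\le1$,
$$\chi_h\min\{n_u,\|e_S(x)\|^2\}\le\frac{2n_u}\eta\min\{1,b_h\}+\frac{6k}H .$$
Average over $h$, apply (5), and substitute the value of $\eta$. ∎

## C Bounding the Excess Risk

For a fixed task and a fixed $V$, define
$$\alpha(S)=\mathbb E\sum_{t:\ x[t]\text{ regular}}\min\{n_u,\|e_S(x[t])\|^2\},$$
where the expectation is over a fresh demonstration. Set $\alpha(S)=0$ if $S$ is not admissible.

We use the following form of Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\phi_j\in\mathbb R^k$ be predictable, let the scalars $z_j$ be conditionally standard Gaussian, and put $\Lambda=I+\sum_j\phi_j\phi_j^\top$. With probability at least $1-\delta$,
$$\Big\|\Lambda^{-1/2}\sum_jz_j\phi_j\Big\|^2\le\log\det\Lambda+2\log(1/\delta).\tag{6}$$

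**Lemma C.1 (head estimation).** *For any task and any $V\succ0$, Steps 1 and 3 give*
$$\mathbb E\,\mathcal R(\hat K)\lesssim\frac{kn_uL}N+k^2L\,\mathbb E\,\alpha(S)+p_R .$$

*Proof.* Let $\Theta=KS-F_0$ and $\Delta=\hat F-KS$. Unmarked sums run over the pairs used in Step 3, and $\Lambda=I+\sum\phi\phi^\top$.

*Error on the sample.* With probability at least $1-1/N$, every coordinate of the anchor noises and of the Step 3 noises is at most $3\sqrt L$ in absolute value. On this event, the entries of $\Theta$ are at most $4\sqrt L$ in absolute value. Hence $\|\Theta\phi+z\|_\infty\le9k\sqrt L$ for every regular state.

Since $u-F_0\phi=\Theta\phi+z+e_S(x)$, we may write
$$\operatorname{clip}(u-F_0\phi)=\Theta\phi+z+e',\qquad|e'_j|\le\min\{|e_S(x)_j|,\,18k\sqrt L\}.$$
In particular, $\|e'\|^2\lesssim k^2L\min\{n_u,\|e_S(x)\|^2\}$. The definition of $\hat F$ gives
$$\Delta\Lambda^{1/2}=\Big(\sum z\phi^\top+\sum e'\phi^\top-\Theta\Big)\Lambda^{-1/2}.$$
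The squared Frobenius norm of the second term is at most $\sum\|e'\|^2$, deterministically. That of the third is at most $\|\Theta\|_F^2\lesssim kn_uL$.

Whether a state is regular is known before its noise is drawn. We may therefore apply (6) to each row of the first term, with $\delta=1/(Nn_u)$ and $\log\det\Lambda\le k\log(1+2NT)$. With probability at least $1-2/N$, we obtain
$$\|\Delta\|_F^2+\sum\|\Delta\phi\|^2\lesssim kn_uL+k^2L\sum\min\{n_u,\|e_S(x)\|^2\}.\tag{7}$$
On this event, $\Delta$ lies in a fixed ball of radius $e^{O(L)}$.

*Generalization.* Condition on Step 1. For $\Delta'$ in that ball, define a function of one demonstration by
$$f_{\Delta'}=\min\Big\{1,\sum_{t:\ x[t]\text{ regular}}\|\Delta'\Phi_Sx[t]\|^2\Big\}.$$
It is $2\sqrt{2kT}$-Lipschitz in $\Delta'$. This class therefore has a uniform $1/N$-cover of size $e^{O(kn_uL)}$.

For $f$ with values in $[0,1]$, we have $\mathbb Ee^{-f}\le e^{-\mathbb Ef/2}$. Apply Markov's inequality to the product over the $N$ independent demonstrations, and take a union bound over the cover. With probability at least $1-1/N$, every $\Delta'$ in the ball satisfies
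$$\mathbb Ef_{\Delta'}\le\frac2N\sum\|\Delta'\phi\|^2+O\Big(\frac{kn_uL}N\Big).\tag{8}$$

Finally, $(\hat K-K)x=\Delta\Phi_Sx-e_S(x)$. With probabilities and expectations over a fresh demonstration,
$$\mathcal R(\hat K)\le\mathbb P(\text{some state is not regular})+2\,\mathbb Ef_\Delta+2\alpha(S).$$
Insert (7) and (8), take expectations, and apply Lemma A.2(b). The sum on the right of (7) has expectation $N\,\mathbb E\alpha(S)$. The exceptional events cost at most $3/N$, because $\mathcal R\le1$. ∎

**Proof of Theorem 3.2.** By Lemma A.2(c), Proposition B.1 applies. The state in Step 2 is taken at a uniform time from a fresh demonstration, so the $h$-th summand in that proposition equals $\mathbb E\alpha(S)/T$. Lemma C.1 bounds the average risk by a constant times
$$\frac{kn_uL}{N}+n_uT\sqrt{\frac{k^7DL^3}{H}}+p_R .$$
It remains to note that $k^7D\le k^7n_x^k/k!\lesssim n_x^k$. ∎

**Proof of Corollary 3.4.** Replace Step 1 on the source tasks by the following rule. Start from $S_0$ and its artificial labels. Independently for each $i\le k$, with probability $1/2$, replace $(s_i,y_i)$ by the $i$-th supplied pair. Call the resulting anchors $\tilde S$. Use the last supplied pair as $(x,u)$, and make update (1) if $\tilde S$ is admissible and $x$ is regular. Treat the target as in Corollary 3.3.

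The pairs come from independent demonstrations, so (2) holds. Proposition B.1 therefore bounds the average over $h$ of $\mathbb E\alpha(\tilde S)/T$.

Now fix $V_h$ and a task, and let $S$ be the output of the original Step 1. Each column of $S$ is either its initial anchor or a demonstrated state, and the latter come from distinct demonstrations. Since $\alpha\ge0$, the value $\alpha(S)$ is at most the sum of $\alpha$ over all such configurations.

For a given set of $j$ replaced columns, there are at most $N^j$ choices of demonstrations. Summing over the times multiplies the uniform-time expectation by $T^j$. Each set of replaced columns has probability $2^{-k}$ under $\tilde S$. Hence $\mathbb E\alpha(S)\le(2NT)^k\,\mathbb E\alpha(\tilde S)$, and Lemma C.1 completes the proof. ∎

## D Bounding the Imitation Gap

**Proof of Theorem 3.5.** All expectations are under $\mathcal P_K$. Write $\mathcal R=\mathcal R(\hat K)$, $d_t=(\hat K-K)x[t]$ and $\xi=\sum_t\|d_t\|^2$. The plant is the same under both laws, so
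$$\frac{d\mathcal P_{\hat K}}{d\mathcal P_K}=\exp\Big(\sum_t\langle d_t,z[t]\rangle-\xi/2\Big).$$
Define the predictable vectors $d'_t=d_t\mathbf 1\{\sum_{s\le t}\|d_s\|^2\le1\}$. Put
$$\xi'=\sum_t\|d_t'\|^2\le\min\{1,\xi\},\qquad X=\exp\Big(\tfrac12\sum_t\langle d'_t,z[t]\rangle-\xi'/4\Big).$$
Then $\mathbb EX^2=1$. The inequality $1-e^a\le-a$ gives $\mathbb E[1-X]\le\mathcal R/4$. It follows that $\mathbb E(X-1)^2\le\mathcal R/2$.

On $\{\xi\le1\}$, the variable $X$ equals the square root of the likelihood ratio. Also $\mathbb P(\xi>1)\le\mathcal R$. By Cauchy–Schwarz,
$$1-\mathbb E\sqrt{\frac{d\mathcal P_{\hat K}}{d\mathcal P_K}}\le\mathbb P(\xi>1)+\mathbb E[1-X]+\mathbb E\big[(X-1)\mathbf 1\{\xi>1\}\big]\le\Big(1+\frac14+\frac1{\sqrt2}\Big)\mathcal R\le2\mathcal R .$$
Twice the left side is the squared Hellinger distance, which is at least $\mathrm{TV}^2$. ∎

## E Proof of the Hardness Result

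We encode the seed of the generator as a rank-one tensor. Each task tests the rank of that tensor in a random direction. A small frozen representation can pass these tests only if it contains a tensor of approximately low rank that explains the output of the generator. For a uniform string, no such tensor exists with high probability.

In this appendix, constants may depend on $\ell$ and $\gamma$, and $n$ is large. As usual, Gaussian samples are generated to polynomially many bits.

**Construction.** Let $\mathcal S$ be the space of symmetric tensors of order $\ell$ over $\mathbb R^{n+1}$, with the Frobenius norm. For $Z\in\mathcal S$, let $\bar Z$ be its $(n+1)\times(n+1)^{\ell-1}$ flattening. For a seed $s$, put $\tilde s=(1,s)$ and $Z_s=\tilde s^{\otimes\ell}$.

Each output of $G$ has a Fourier expansion of degree at most $\ell$, whose squared coefficients sum to one. Symmetrizing gives efficiently computable tensors $P_j\in\mathcal S$ with
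$$\|P_j\|\le1,\qquad G(s)_j=\langle P_j,Z_s\rangle .$$

The state space is $\mathcal S\oplus\mathbb R^{n+1}$, so $n_x=\Theta(n^\ell)$. We identify controllers with vectors $(Z,v)$ in this space. Set
$$\epsilon=n^{-2},\qquad\kappa=\sqrt{n_x}/\epsilon,\qquad\tau=e^{-\log^2n},\qquad c=\gamma/(3\ell^2).$$

Draw $s$ uniformly, once. A task is indexed by a standard Gaussian vector $a\in\mathbb R^{(n+1)^{\ell-1}}$, conditioned on $\|a\|\le n^\ell$. This event has probability $1-o(1)$. Define
$$\Gamma_a(Z,v)=\kappa\big((\langle P_j,Z\rangle)_{j\le m},\ \bar Za-v\big),\qquad\Sigma_a=\Gamma_a^\top\Gamma_a+\tau^2I,\qquad K_a=(Z_s,\bar Z_sa).$$
The vector $\bar Z_sa$ is a multiple of $\tilde s$. Hence every $K_a$ lies in the span of $(Z_s,0)$ and $(0,\tilde s)$. The norm bounds are immediate, which proves part (i).

For $b\in\{\pm1\}^m$, let
$$E_{a,b}(Z,v)=\sum_j(\langle P_j,Z\rangle-b_j)^2+\|\bar Za-v\|^2 .$$
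The mean squared error of a controller $K$ on task $a$ is
$$\mathbb E\langle K-K_a,x\rangle^2=\kappa^2E_{a,G(s)}(K)+\tau^2\|K-K_a\|^2.\tag{9}$$

**The distinguisher.** Given $b\in\{\pm1\}^m$, simulate source tasks by drawing their indices $a$ and generating pairs
$$x=\Gamma_a^\top g+\tau g',\qquad u=\kappa\langle g,(b,0)\rangle+z,$$
where $g,g',z$ are independent standard Gaussians. Run the learner, and let $\mathcal V$ be the row space of its output. Then $\dim\mathcal V\le n_x^c\le r:=\lfloor n^{\gamma/(2\ell)}\rfloor$. Draw a fresh $a$, and accept if
$$\min_{K\in\mathcal V}\ \big(E_{a,b}(K)+\epsilon^2\tau^4\|K\|^2\big)\le2\epsilon^2.\tag{10}$$
This is a least squares problem, so the distinguisher runs in polynomial time.

Suppose that $b=G(s)$. A simulated label differs from a true one only by the shift $\tau\langle K_a,g'\rangle$. Each label has unit Gaussian noise and there are polynomially many samples. The simulated data are therefore within total variation distance $\tau\cdot\mathrm{poly}(n)=o(1)$ of the true data.

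If some $K\in\mathcal V$ has error at most $n_x$ on the target, then (9) gives $E_{a,b}(K)\le\epsilon^2$ and $\|K\|\le\|K_a\|+\sqrt{n_x}/\tau\le\tau^{-2}$. Thus (10) holds. The acceptance probability is at least the learner's success probability, minus $o(1)$.

It remains to show that a uniform $b$ is accepted with probability $o(1)$. Put $q=\lfloor n^{\gamma/\ell}\rfloor$ and $\rho=2\tau^{-2}$. Call $b$ *compressible* if some $Z\in\mathcal S$ satisfies
$$\|Z\|\le\rho,\qquad\sigma_{q+1}(\bar Z)\le6\epsilon,\qquad\max_j|\langle P_j,Z\rangle-b_j|\le2\epsilon,$$
where $\sigma_i$ denotes the $i$-th largest singular value.

**Lemma E.1.** *A uniform $b$ is compressible with probability $o(1)$.*

*Proof.* Take $Z$ as above. Let $U$ contain the top $q$ left singular vectors of $\bar Z$, and put $\Pi=UU^\top$. Then $\|(I-\Pi)\bar Z\|_F\le6\epsilon\sqrt{n+1}$. By symmetry, the same bound holds in every mode. Projecting one mode at a time gives
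$$\|Z-\Pi^{\otimes\ell}Z\|\le6\ell\epsilon\sqrt{n+1}=o(1).$$

Write $\Pi^{\otimes\ell}Z=U^{\otimes\ell}C$, where $C$ has $q^\ell$ entries and $\|C\|\le\rho$. Rounding the entries of $U$ and $C$ to $O(\log^2n)$ bits changes this tensor by at most $1/4$. The rounded tensor $Z'$ satisfies $b_j=\operatorname{sign}\langle P_j,Z'\rangle$ for every $j$.

Every compressible string is thus described by $O((q^\ell+nq)\log^2n)=o(m)$ bits. ∎

**Lemma E.2.** *If $b$ is not compressible and $\dim\mathcal V\le r$, then (10) holds with probability $o(1)$ over $a$, uniformly in $b$ and $\mathcal V$.*

*Proof.* Let $\mathcal V_1\subset\mathcal S$ and $\mathcal V_2\subset\mathbb R^{n+1}$ be the two coordinate projections of $\mathcal V$. Let $\Pi$ project onto $\mathcal V_2^\perp$, and define
$$\mathcal Z=\{Z\in\mathcal V_1:\ \|Z\|\le\rho,\ \sigma_{q+1}(\bar Z)>6\epsilon\}.$$
If $(Z,v)$ witnesses (10), then $Z\in\mathcal Z$, because $b$ is not compressible. Moreover, $\|\Pi\bar Za\|\le2\epsilon$.

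Choose an $\epsilon n^{-\ell}$-net inside $\mathcal Z$, of size $e^{O(r\log^2n)}$. Since $\|a\|\le n^\ell$, some point $Z$ of the net then satisfies $\|\Pi\bar Za\|\le3\epsilon$.

Fix a point $Z$ of the net. The matrix $\Pi\bar Z$ differs from $\bar Z$ by a matrix of rank at most $r$. It therefore has at least $q-r$ singular values larger than $6\epsilon$. So $\|\Pi\bar Za\|\le3\epsilon$ forces $q-r$ fixed orthonormal coordinates of $a$ to lie in $[-1/2,1/2]$.

Allowing for the conditioning of $a$, this has probability at most $2\cdot2^{-(q-r)}$. Since $r\log^2n=o(q)$, a union bound over the net proves the lemma. ∎

By the two lemmas, a uniform string is accepted with probability $o(1)$. Assumption 4.1 then forces the learner's success probability to be $o(1)$. This proves Theorem 4.2. ∎

**Justification of Remark 4.3.** Ordinary least squares on one source task, with polynomially many samples, has mean squared error at most $n_x$ with high probability. By (9), its tensor component reveals $G(s)$. Exhaustive search then finds a seed $s'$ with $G(s')=G(s)$. By (9) again, the span of $(Z_{s'},0)$ and $(0,\tilde s')$ contains, for every task, a controller with error $\tau^2\,\mathrm{poly}(n)=o(1)$.
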